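# A SHORT PROOF OF STRONG CONVERGENCE FOR A SYSTEM OF VARIATIONAL INEQUALITIES WITH A DEMICONTRACTIVE MAPPING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Sow, Sene, Ndiaye, El Yekheir and Djitte stated a strong convergence theorem for a viscosity algorithm involving finitely many inverse strongly accretive operators and a demicontractive mapping $T$ with $I-T$ demiclosed at zero. The space is 2-uniformly smooth and uniformly convex and has a weakly continuous duality map. We give a short, self-contained proof under their conditions on the parameters, with positive averaging weights and with one misprint in the algorithm corrected. The proof shows that the iterates have asymptotic radius zero, and needs no case distinction and no auxiliary lemma on real sequences. It also shows that the variational inequality describing the limit has a solution, which the original proof assumes.

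**Keywords and phrases:** variational inequalities, demicontractive mappings, viscosity approximation, asymptotic center, strong convergence

**2010 Mathematics Subject Classification:** 47H06, 47H09, 47J25

## 1. INTRODUCTION

Let $E$ be a smooth real Banach space. A *gauge* is a continuous, strictly increasing function $\varphi$ from $[0,\infty)$ onto itself. Its *duality map* $J_\varphi:E\to E^*$ is determined by
$$\langle x,J_\varphi(x)\rangle=\|x\|\varphi(\|x\|),\qquad \|J_\varphi(x)\|=\varphi(\|x\|).$$
For $\varphi(t)=t$ we write $J$. The map $J_\varphi$ is odd, and $J_\varphi(tx)$ is a positive multiple of $J(x)$ for $t>0$. It is *weakly continuous* if it sends weakly convergent sequences to weak\* convergent ones, with the corresponding limits.

The space $E$ is 2-uniformly smooth exactly when some constant $d_2$ satisfies
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x)\rangle+d_2\|y\|^2\qquad(x,y\in E).\tag{1}$$
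If $K$ is the 2-uniform smoothness constant of $E$, then (1) also holds with $2K^2$ in place of $d_2$ [1, 18]. This is the only property of $K$ that we use.

Let $C\subset E$ be nonempty, closed and convex. We use the following terms.

- (i) A retraction $Q_C$ of $E$ onto $C$ is *sunny* if $Q_C(Q_Cx+t(x-Q_Cx))=Q_Cx$ for $x\in E$ and $t\ge0$.
- (ii) $A:C\to E$ is *$\mu$-inverse strongly accretive*, where $\mu>0$, if $\langle Ax-Ay,J(x-y)\rangle\ge\mu\|Ax-Ay\|^2$ on $C$. We put
$$VI(C,A)=\{w\in C:\langle Aw,J(y-w)\rangle\ge0\text{ for all }y\in C\}.$$
- (iii) $T:C\to C$ is *$k$-demicontractive*, where $0\le k<1$, if $\langle x-Tx,J(x-q)\rangle\ge\frac{1-k}{2}\|x-Tx\|^2$ for $x\in C$ and $q\in Fix(T)$.
- (iv) $I-T$ is *demiclosed at zero* if $v_n\rightharpoonup w$ and $v_n-Tv_n\to0$ imply $Tw=w$.

Aoyama, Iiduka and Takahashi [1] approximated points of $VI(C,A)$ weakly. Zhang and Yuan [20] obtained strong convergence in Hilbert spaces for finitely many operators and a strict pseudocontraction. Using the viscosity method of Moudafi [13], Sow et al. [17] treated the following setting.

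- **(H1)** $E$ is 2-uniformly smooth and uniformly convex, $J_\varphi$ is weakly continuous for some gauge $\varphi$, and $Q_C$ is a sunny nonexpansive retraction of $E$ onto $C$.
- **(H2)** $f:C\to C$ is a $b$-contraction with $0\le b<1$. Each $A_i:C\to E$, $1\le i\le m$, is $\mu_i$-inverse strongly accretive. The map $T:C\to C$ is $k$-demicontractive, $I-T$ is demiclosed at zero, and
$$\Gamma:=Fix(T)\cap\bigcap_{i=1}^mVI(C,A_i)\ne\emptyset.$$
- **(H3)** $0<\beta_i\le\mu_i/K^2$ and $\theta_n\in[c,d]\subset\big(0,\min\{1,(1-k)/d_2\}\big)$. The weights $\lambda_0,\dots,\lambda_m$ are positive with sum $1$. Finally, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Starting from any $x_0\in C$, their algorithm is
$$\begin{cases}z_n=(1-\theta_n)x_n+\theta_nTx_n,\\[2pt] y_n=\lambda_0z_n+\sum_{i=1}^m\lambda_iQ_C(I-\beta_iA_i)z_n,\\[2pt] x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\end{cases}\tag{2}$$
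Their main result [17, Theorem 6] asserts that $\{x_n\}$ converges strongly to the unique $x^*\in\Gamma$ satisfying
$$\langle x^*-f(x^*),J_\varphi(x^*-q)\rangle\le0\qquad\text{for all }q\in\Gamma.\tag{3}$$

**Remark 1.** We have stated the algorithm in the form used in the proof in [17]. That proof needs the $\lambda_i$ to be positive, and it computes with $z_n$ as in (2); see [17, (18)]. The displayed algorithm [17, (10)] interchanges $\theta_n$ and $1-\theta_n$, and with this misprint the theorem is false. Indeed, take $E=C=\mathbb R$, $f=A_i=0$, $Tx=-3x$, $k=\frac12$, $d_2=1$ and $\theta_n=\frac14$. The printed scheme becomes $x_{n+1}=-2(1-\alpha_n)x_n$, which diverges for $x_0\neq0$.

The proof in [17] fixes a solution of (3) and then treats two cases, using lemmas of Maingé [12] and Xu [19]. More economical arguments for such iterations move the case distinction into a lemma on real sequences [10, 16]; see also [2, 3] and [5, Lemma 3.1]. They still measure the distance to a limit identified beforehand. In Hilbert spaces that limit comes from the metric projection. In Banach spaces it usually comes, as in [3], from Reich's theorem [15] on the implicit curve of a nonexpansive mapping. Neither is available here, since $T$ need not even be continuous, and [17] proves only that (3) has at most one solution.

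We prove the theorem under (H1)–(H3) without identifying the limit first. The argument is simpler than the earlier ones in the following respects.

- (i) One choice of subsequence replaces the two cases and the lemmas on real sequences.
- (ii) One elementary inequality, (4) below, replaces the Opial property, the inequality for $\int_0^t\varphi$, and the inequality for convex combinations used in [17].
- (iii) The limit is found by minimizing $q\mapsto\limsup\|x_n-q\|$ over $\Gamma$. Existence and uniqueness in (3) then follow at once, with no implicit curve, Banach limit or fixed point theorem.

Several ingredients are borrowed. Looking at indices where the distance fails to decrease is the idea of Maingé [12]. Asymptotic centers are due to Edelstein [9]. Testing such a minimizer in the direction of the anchor is familiar from proofs of Reich's theorem [15]; see [11]. What we have not found elsewhere is the combination in Steps 1 and 2 of Section 3, which applies this test to the explicit iterates without nonexpansiveness of $T$.

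## 2. PRELIMINARY

Assume (H1)–(H3) and write $j=J_\varphi$. Besides (1), we use only the following textbook facts (see [8]).

- $E$ is reflexive, and continuous convex functions on $E$ are weakly lower semicontinuous.
- Since $E$ is uniformly smooth, $j$ is uniformly continuous in norm on bounded sets.
- Uniform convexity can be stated as follows: if $\|a_l\|,\|a_l'\|\le\rho_l$ with $\{\rho_l\}$ bounded, and $\|a_l+a_l'\|\ge2\rho_l-o(1)$, then $a_l-a_l'\to0$.

The definition of $j$ gives
$$\langle x-y,j(x)\rangle\ge(\|x\|-\|y\|)\,\varphi(\|x\|)\qquad(x,y\in E).\tag{4}$$

Put $U_0=I$ and $U_i=Q_C(I-\beta_iA_i)$ for $1\le i\le m$. The first lemma is known [1, 6, 14]. We include its proof to keep the paper self-contained.

**Lemma 1.** *For $1\le i\le m$, the map $U_i$ is nonexpansive, $Fix(U_i)=VI(C,A_i)$, and $I-U_i$ is demiclosed at zero.*

*Proof.* Drop the index $i$ and write $Q=Q_C$. By (1) with constant $2K^2$,
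$$\|x-y-\beta(Ax-Ay)\|^2\le\|x-y\|^2-2\beta(\mu-\beta K^2)\|Ax-Ay\|^2,$$
so $U$ is nonexpansive.

Let $x\in E$, $y\in C$ and $x_t=Qx+t(x-Qx)$ with $t>0$. Then $\|Qx-y\|=\|Qx_t-Qy\|\le\|x_t-y\|$, so (4) gives $\langle x-Qx,j(x_t-y)\rangle\ge0$. Letting $t\to0$, we see that $w=Qx$ satisfies
$$\langle x-w,j(w-y)\rangle\ge0\qquad\text{for all }y\in C.$$
Only one $w\in C$ can do so, as follows by testing two such points against each other and adding. Taking $x=w-\beta Aw$ yields $Fix(U)=VI(C,A)$.

Suppose that $v_n\rightharpoonup w$ and $v_n-Uv_n\to0$. For $y\in C$, nonexpansiveness and (4) give
$$\langle v_n-Uv_n+Uy-y,\,j(v_n-y)\rangle\ge0.$$
By weak continuity, $\langle Uy-y,j(w-y)\rangle\ge0$. For $y=w+t(Uw-w)$ with $0<t<1$, this gives $\langle Uy-y,j(w-Uw)\rangle\ge0$. Letting $t\to0$, we obtain $Uw=w$. $\square$

For $\theta\in[c,d]$ define $S_\theta:C\to C$ by
$$S_\theta x=\sum_{i=0}^m\lambda_iU_i\big((1-\theta)x+\theta Tx\big),$$
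so that $y_n=S_{\theta_n}x_n$. The next lemma expresses that these maps are strongly quasi-nonexpansive in the sense of Bruck [7], uniformly in $\theta$.

**Lemma 2.**

*(a) $\|S_\theta x-q\|\le\|x-q\|$ for all $x\in C$, $q\in\Gamma$ and $\theta\in[c,d]$.*

*(b) Let $\{v_l\}\subset C$ be bounded, $\sigma_l\in[c,d]$ and $q\in\Gamma$. If $\|v_l-q\|-\|S_{\sigma_l}v_l-q\|\to0$, then $S_{\sigma_l}v_l-v_l\to0$ and every weak cluster point of $\{v_l\}$ lies in $\Gamma$.*

*(c) $\Gamma$ is weakly sequentially closed. For each $v\in C$ there is $\hat v\in\Gamma$ with $\|\hat v-q\|\le\|v-q\|$ for all $q\in\Gamma$.*

*Proof.* (a) Let $z=x+\theta(Tx-x)$ and $\eta=c(1-k-d_2d)>0$. By (1) and demicontractivity,
$$\|z-q\|^2\le\|x-q\|^2-\theta(1-k-d_2\theta)\|x-Tx\|^2\le\|x-q\|^2-\eta\|x-Tx\|^2.\tag{5}$$
Each $U_i$ is nonexpansive and fixes $q$, so $\|S_\theta x-q\|\le\|z-q\|\le\|x-q\|$.

(b) Put $v_l'=v_l+\sigma_l(Tv_l-v_l)$ and $\rho_l=\|v_l-q\|$. The last two inequalities give $\rho_l-\|v_l'-q\|\to0$. Hence $v_l-Tv_l\to0$ by (5), and so $v_l'-v_l\to0$.

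All the vectors $U_iv_l'-q$ have norm at most $\rho_l$. With $\lambda=\min_i\lambda_i>0$, the triangle inequality gives, for $1\le i\le m$,
$$\rho_l-o(1)=\|S_{\sigma_l}v_l-q\|\le\lambda\|(v_l'-q)+(U_iv_l'-q)\|+(1-2\lambda)\rho_l.$$
Uniform convexity now yields $v_l'-U_iv_l'\to0$, and thus $S_{\sigma_l}v_l-v_l\to0$. The weak cluster points lie in $\Gamma$ by Lemma 1 and the demiclosedness of $I-T$.

(c) The map $S_c$ fixes every point of $\Gamma$, so (b) applies to any weakly convergent sequence in $\Gamma$. This proves closedness. For $v\in C$ and each $q\in\Gamma$, the distances $\|S_c^lv-q\|$ are nonincreasing in $l$. Hence (b) applies to the orbit $\{S_c^lv\}$, and any of its weak cluster points serves as $\hat v$. $\square$

## 3. STRONG CONVERGENCE THEOREMS

**Theorem 1.** *Assume (H1)–(H3). Then (3) has exactly one solution $x^*\in\Gamma$, and the sequence $\{x_n\}$ defined by (2) converges strongly to $x^*$.*

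*Proof.* For $q\in\Gamma$, Lemma 2(a) gives
$$\|x_{n+1}-q\|\le\big(1-(1-b)\alpha_n\big)\|x_n-q\|+\alpha_n\|f(q)-q\|\le\max\Big\{\|x_n-q\|,\frac{\|f(q)-q\|}{1-b}\Big\}.$$
So $\{x_n\}$, $\{y_n\}$ and $\{f(x_n)\}$ are bounded, and $x_{n+1}-y_n=\alpha_n(f(x_n)-y_n)\to0$. Define
$$r(q)=\limsup_{n\to\infty}\|x_n-q\|\qquad(q\in E).$$

**Step 1.** *For each $q\in\Gamma$ there are a subsequence $\{u_l\}$ of $\{x_n\}$ and a point $w\in\Gamma$ such that $u_l\rightharpoonup w$, $\|u_l-q\|\to r(q)$, and*
$$\liminf_{l\to\infty}\,\langle f(u_l)-u_l,\,j(u_l-q)\rangle\ge0,\tag{6}$$
$$(1-b)\,r(q)\varphi(r(q))\le\langle f(q)-q,\,j(w-q)\rangle.\tag{7}$$

Write $r_n=\|x_n-q\|$. For every $\varepsilon>0$, infinitely many $n$ satisfy
$$r_{n+1}>\max\{r(q)-\varepsilon,\ r_n-\varepsilon\alpha_n\}.\tag{8}$$
Otherwise, for some $N$ and all $n\ge N$, induction would give
$$r_{n+1}\le\max\{r(q)-\varepsilon,\ r_N-\varepsilon(\alpha_N+\dots+\alpha_n)\}.$$
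Since $\sum\alpha_n=\infty$, this would force $r(q)\le r(q)-\varepsilon$.

Choose increasing indices $n=n_l$ satisfying (8) with $\varepsilon=1/l$, and put $u_l=x_{n_l+1}$. Then $\|u_l-q\|\to r(q)$, and along these indices
$$0\le r_n-\|y_n-q\|\le\alpha_n/l+\|x_{n+1}-y_n\|\to0.$$
By Lemma 2(b), $y_{n_l}-x_{n_l}\to0$. Hence $u_l-x_{n_l}\to0$, and after passing to a subsequence, $u_l\rightharpoonup w\in\Gamma$.

Apply (4) to $x_{n+1}-q$ and $y_n-q$. For $n=n_l$ we get
$$\alpha_n\langle f(x_n)-y_n,\,j(x_{n+1}-q)\rangle\ge(r_{n+1}-r_n)\varphi(r_{n+1})\ge-\frac{\alpha_n}{l}\varphi(r_{n+1}).$$
Dividing by $\alpha_n$ gives (6), because $u_l-x_{n_l}$ and $u_l-y_{n_l}$ tend to zero. Since $f$ is a $b$-contraction,
$$\langle f(u_l)-u_l,j(u_l-q)\rangle\le\langle f(q)-q,j(u_l-q)\rangle-(1-b)\|u_l-q\|\varphi(\|u_l-q\|).$$
Now (7) follows from (6) and the weak continuity of $j$.

**Step 2.** *The sequence $\{x_n\}$ converges strongly to a point of $\Gamma$.*

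The function $r$ is convex, continuous and coercive. By Lemma 2(c), it attains its minimum over $\Gamma$ at some $p$. We show that $r(p)=0$.

Put $h=f(p)-p$. For $0<t<1$, let $v=p+th\in C$, let $q=\hat v\in\Gamma$ be given by Lemma 2(c), and let $\{u_l\}$ and $w$ be given by Step 1 for this $q$. These objects depend on $t$. We have $\|q-p\|\le\|v-p\|=t\|h\|$, and $\|w\|\le\sup_n\|x_n\|$.

The choices of $p$ and $q$ give, respectively,
$$\limsup_l\|u_l-p\|\le r(p)\le r(q)=\lim_l\|u_l-q\|\qquad\text{and}\qquad\|w-q\|\le\|w-v\|.$$
Apply (4) to both, using weak continuity for the first. We obtain
$$\langle p-q,\,j(w-q)\rangle\ge0\qquad\text{and}\qquad\langle q-v,\,j(w-v)\rangle\ge0.$$
Add these inequalities. Since $\|q-v\|\le2t\|h\|$ and $j$ is uniformly continuous on bounded sets,
$$t\,\langle h,j(w-q)\rangle\le\|q-v\|\,\|j(w-v)-j(w-q)\|=o(t)\qquad(t\to0).$$
Also $f(q)-q\to h$ as $t\to0$. Therefore (7) and $r(p)\le r(q)$ give
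$$(1-b)\,r(p)\varphi(r(p))\le\langle f(q)-q,\,j(w-q)\rangle\le o(1).$$
The left side does not depend on $t$. Hence $r(p)=0$, that is, $x_n\to p$.

**Step 3.** *The point $p$ is the only solution of (3).*

For any $q\in\Gamma$, inequality (6) now reads $\langle f(p)-p,j(p-q)\rangle\ge0$. So $p$ solves (3). If $q\in\Gamma$ is any solution of (3), the right side of (7) is at most zero. Then $r(q)=0$, and so $q=p$. $\square$

**Remark 2.** If a solution $x^*$ of (3) is taken for granted, as in [17], the proof ends with Step 1, because (7) with $q=x^*$ gives $r(x^*)=0$. Steps 2 and 3 are needed only to establish that a solution exists.

**Corollary 2.** *Let $E=\ell_s$ with $2\le s<\infty$, and let $Q_C$ be a sunny nonexpansive retraction of $E$ onto $C$. Assume (H2) and (H3) with $d_2=2K^2=s-1$. Then the sequence (2) converges strongly to the unique solution of (3) in $\Gamma$.*

*Proof.* The space $\ell_s$ is uniformly convex and satisfies (1) with constant $s-1$ [18]. Its duality map for the gauge $t^{s-1}$ is weakly continuous [8]. Apply Theorem 1. $\square$

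## 4. APPLICATION TO CONVEX MINIMIZATION PROBLEMS

**Theorem 3.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f$ and $T$ be as in (H2). For $1\le i\le m$, let $g_i:H\to\mathbb R$ be convex and Fréchet differentiable with $(1/\mu_i)$-Lipschitz gradient. Suppose that*
$$\Gamma=Fix(T)\cap\bigcap_{i=1}^m\operatorname*{argmin}_{x\in C}g_i(x)\neq\emptyset$$
*and that (H3) holds with $d_2=2K^2=1$. Then the sequence (2), with $A_i=\nabla g_i$ and $Q_C$ the metric projection, converges strongly to a point of $\Gamma$.*

*Proof.* In a Hilbert space $J$ is the identity, (1) holds with constant $1$, and the metric projection is a sunny nonexpansive retraction. By the Baillon–Haddad theorem [4], a $(1/\mu_i)$-Lipschitz gradient of a convex function on $H$ is $\mu_i$-inverse strongly monotone. By convexity, $VI(C,\nabla g_i)$ is the set of minimizers of $g_i$ on $C$. So Theorem 1 applies. $\square$
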